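# Bandits on a Grid: Arithmetic Limits of Importance Sampling with Halton Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit importance sampling (BIS) selects $N$ points from a moving pool of $M$ candidates and gives them self-normalized importance weights. For its default Halton proposals, the known error bound is at best of order $1/N$, up to logarithms. We study how much a selection criterion can gain when the Halton sequence is unscrambled.

The answer depends on the divisors of $N$. There are integers $T_1\mid T_2\mid\cdots$, equal to $2,12,24,720,\dots$ in dimension two, with the following property. If $T_r\nmid N$ and $M\le N$, no criterion has error below $N^{-1-r-o(1)}$ for a truncated Gaussian target and a Gaussian kernel.

We also construct criteria that depend on $N$, ignore the target, and need only a polylogarithmic pool. For positive analytic targets and Gaussian kernels, they attain the exponent of the lower bound in dimension one. In dimension $d\ge2$ their error is $O(N^{-1-1/(d-1)+\epsilon})$. Hence the best exponent valid for all $N$ is $3$ in dimension one and $2$ in dimension two. In every dimension, once $N$ and $M$ exceed a polylogarithmic threshold, BIS can select an equal-weight cubature rule of degree $r$ if and only if $T_r\mid N$.

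## 1 Introduction

When a density is expensive to evaluate, it pays to choose the evaluation points carefully. Matsubara, Duncan, Cotter and Zygalakis (2025) proposed BIS for this purpose. The method keeps a pool of $M$ unevaluated candidates, evaluates the one preferred by a selection criterion, and refills the pool from a proposal sequence. For the Halton sequence, which they recommend, their Corollary 1 bounds the maximum mean discrepancy (MMD) after $N$ evaluations by

$$
C_1\frac{(\log(N+M))^d}{N+M}+C_2\frac{M}{N+M}. \tag{1}
$$

This bound holds for every criterion, so it limits the harm that selection can do. It does not say how much selection can help.

An obstruction to the gain is easy to see. The second coordinate of each of the first $K$ Halton points is a fraction whose denominator is a power of three not exceeding $3K$. If $N$ is odd, a sum of $N$ such fractions misses $N/2$ by at least $1/(6K)$. No selection can then estimate the mean of the uniform distribution with error below $1/(6NK)$. We describe the obstructions of this kind in every degree and construct selections that reach them.

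**Contribution.** We associate with the Halton sequence a chain of integers $T_r$ and compute it for $d\le2$ (Theorem 1). Failure of $T_r\mid N$ gives a lower bound for all criteria, including those that know the target (Theorem 2).

Our main result is a converse (Theorem 3). Omitting polylogarithmically many points from an initial Halton segment can make all moments exact up to any fixed degree that divisibility allows. The same subset integrates analytic functions with order strictly greater than one, in every dimension. For a Gaussian kernel, a truncated Gaussian target and $(\log N)^{\omega(1)}\le M\le N$, the conclusions are as follows.

| Dimension | Sample size | Error of the best criterion |
|---|---|---|
| $1$ | $3\nmid N$ | $N^{-3+o(1)}$ |
| $1$ | $3\mid N,\ 45\nmid N$ | $N^{-5+o(1)}$ |
| $1$ | $45\mid N,\ 945\nmid N$ | $N^{-7+o(1)}$ |
| $2$ | $N$ odd | $N^{-2+o(1)}$ |
| $2$ | any $N$ | at most $N^{-2+o(1)}$ |
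| $d\ge3$ | $8\nmid N$ | between $N^{-2-o(1)}$ and $N^{-1-1/(d-1)+o(1)}$ |

**Scope.** The dimension, target and kernel are fixed, and the Halton sequence is unscrambled. The construction is an asymptotic existence result with large constants, and it uses the value of $N$ in advance. For Gaussian kernels, we do not determine the optimal exponent when $d\ge3$, or for even $N$ when $d=2$. We do show that, in every dimension, all exponents in the lower bound are attained for some kernel of the class allowed by Matsubara et al. (Corollary 3).

**Structure.** Section 2 recalls BIS and reduces it to a subset problem. Section 3 gives the lower bounds, and Section 4 gives the construction and its consequences. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the supplement.

## 2 Background

**Setup.** After an affine change of variables, the domain is $\Theta=[0,1]^d$. The target is $p=q/Z$, where $q$ is positive and continuous. We write $I(f)=\int_\Theta f(x)\,dx$ and $p(f)=I(fq)/Z$. The space of polynomials of total degree at most $r$ is $\mathcal P_r$. Throughout,

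$$K:=N+M-1,\qquad [K]:=\{1,\dots,K\}.$$

### 2.1 BIS with Halton Proposals

Let $b_1<\dots<b_d$ be the first $d$ primes. If $n=\sum_j a_jb^j$ in base $b$, put $\varphi_b(n)=\sum_j a_jb^{-j-1}$. The Halton points are

$$\theta_n=(\varphi_{b_1}(n),\dots,\varphi_{b_d}(n)),\qquad n\ge0.$$

BIS starts with the pool $\{\theta_1,\dots,\theta_M\}$. At step $n$ it selects a maximizer of a criterion $U_n$ in the pool and replaces that point by $\theta_{M+n}$. If $X$ is the set of indices selected in $N$ steps, the output is

$$\delta_X=\frac{\sum_{n\in X}q(\theta_n)\,\delta_{\theta_n}}{\sum_{n\in X}q(\theta_n)}.$$

**Lemma 1.** *The index sets that BIS can produce are exactly the $N$-element subsets of $[K]$.*

*Proof.* Only indices up to $M+n-1$ are available at step $n$, so $X\subset[K]$. Conversely, an $N$-element set $X\subset[K]$ omits $M-1$ indices. It therefore contains at least $n$ of the first $M+n-1$. The indicator of $\{\theta_j:j\in X\}$, used as the criterion, selects a new member of $X$ at every step. ∎

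### 2.2 The Optimal Error

Let $\kappa$ be a bounded continuous kernel with reproducing kernel Hilbert space $\mathcal H_\kappa$. By Lemma 1, the least MMD attainable by any criterion is

$$e(N,M):=\min_{X\subset[K],\ |X|=N}\ \sup_{\|f\|_{\mathcal H_\kappa}\le1}|\delta_X(f)-p(f)|.$$

A *Gaussian kernel* is $\exp(-\sum_i(x_i-y_i)^2/(2\sigma_i^2))$ with fixed $\sigma_i>0$. We call $q$ *log-quadratic* if $\log q\in\mathcal P_2$. This covers truncated Gaussian targets and the uniform target.

## 3 Lower Bounds

### 3.1 The Divisibility Constants

**Definition 1.** Let $T_r$ be the least positive integer $T$ for which there are integers $c_n$, finitely many of them nonzero, with

$$\sum_{n\ge0}c_nP(\theta_n)=T\,I(P)\qquad\text{for all }P\in\mathcal P_r. \tag{2}$$

Put $r(N):=\min\{r:T_r\nmid N\}$.

Such a $T$ exists because the Halton points are dense and rational. The integers $T$ that admit a representation (2) form the group $T_r\mathbb Z$. In particular, $T_0=1$ and $T_{r-1}\mid T_r$.

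The values of $T_r$ involve the denominators of the Todd polynomials,

$$H_r:=\prod_{\ell\text{ prime}}\ell^{\lfloor r/(\ell-1)\rfloor},\qquad (H_1,H_2,\dots)=(2,12,24,720,1440,60480,\dots).$$

**Theorem 1.** *If $d=1$, then $T_r$ is the odd part of $H_r$. If $d=2$, then $T_r=H_r$. If $d\ge3$, then $H_r\mid T_r$ and $8\mid T_1$. If $d\ge4$, then also $24\mid T_1$.*

The additional factors for $d\ge3$ come from congruences between coordinates. For example, the numerator of $\varphi_3(n)+\varphi_5(n)$ is always divisible by $8$.

### 3.2 A Barrier for Every Criterion

**Theorem 2.** *Fix $r\ge1$. Let $T_r\nmid N$, and let $M\ge1$ be arbitrary.*

*(a) If $P/q\in\mathcal H_\kappa$ for every $P\in\mathcal P_r$, then $e(N,M)\ge c\,N^{-1}K^{-r}$, where $c>0$ depends only on $d,r,q,\kappa$.*

*(b) If $\kappa$ is Gaussian and $q$ is log-quadratic, then $e(N,M)\ge N^{-1}K^{-r-o(1)}$ as $K\to\infty$.*

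Part (a) applies, for example, to Matérn kernels with infinitely differentiable targets.

Small pools face a stronger restriction. In particular, the exponent in (1) cannot be improved when $M$ is fixed.

**Proposition 1.** *Let $N\to\infty$ outside a certain set of density zero, and let $M\le(\log_2N)/48$. Under the assumption of Theorem 2(a) with $r=1$, we have $e(N,M)\ge c(\log N)/N$. Under that of Theorem 2(b), we have $e(N,M)\ge N^{-1-o(1)}$.*

## 4 Higher-Order Selection

### 4.1 The Main Construction

Write $|P|_{k}:=\max_{|\alpha|=k}\sup_\Theta|\partial^\alpha P|$.

**Theorem 3.** *Fix an integer $r\ge1$ and a number $\gamma>0$ with $\gamma(d-1)<1$. For every sufficiently large integer $s\ge r$, there are constants $A,C$, depending only on $d,r,s,\gamma$, with the following property. Suppose that*

$$K\ge C,\qquad \min(N,M)\ge(\log K)^A,\qquad T_{r-1}\mid N.$$

*Then there is an $N$-element set $X\subset[K]$ such that every polynomial $P$ of degree at most $\lceil(\log K)^2\rceil$ satisfies*

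$$\Big|\sum_{n\in X}P(\theta_n)-N\,I(P)\Big|\le CK^{-r}\max_{r\le|\alpha|\le s}|\partial^\alpha P(0)|+K^{-\gamma}|P|_{s+1}. \tag{3}$$

For $r=1$ there is no condition on the divisors of $N$. For $d=1$ there is no restriction on $\gamma$.

The proof starts from a subset whose moment errors are polylogarithmic. It corrects the moments of degree at most $s$ by a short integer combination of Halton points. It corrects the higher moments using small parallelepipeds with Halton vertices. These corrections may have negative or repeated entries, so a reservoir of points is set aside in advance to turn them into an actual subset.

### 4.2 Consequences

**Corollary 1.** *Let $\kappa$ be Gaussian, and let $q$ be positive and real analytic on a neighborhood of $\Theta$. Under the conditions of Theorem 3,*

$$e(N,M)\le C'N^{-1}K^{-\min(r,\gamma)}.$$

*The constant $C'$ may depend on $q$ and $\kappa$, but the criterion achieving this bound does not.*

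*If also $q$ is log-quadratic and $(\log N)^{\omega(1)}\le M\le N$, then:*

1. *For $d=1$ and fixed $r$, we have $e(N,M)=N^{-1-r+o(1)}$ along the integers with $r(N)=r$.*
2. *For $d=2$, we have $e(N,M)\le N^{-2+o(1)}$, with equality along odd $N$.*

Thus, in dimensions one and two, knowing a log-quadratic target does not improve the best exponent valid for all $N$. The first assertion also covers $M\gg N$. In that range our bound decreases with $M$, while (1) tends to a constant.

For polynomials of fixed degree, divisibility is the only obstruction in every dimension.

**Corollary 2.** *Fix $d$ and $r$. There is an $A$ such that the following holds for large $K$ and $\min(N,M)\ge(\log K)^A$. Some $N$ of the points $\theta_1,\dots,\theta_K$ form an equal-weight cubature rule exact on $\mathcal P_r$ if and only if $T_r\mid N$.*

The kernel condition of Matsubara et al. asks for an integrally strictly positive definite product kernel whose factors $\kappa_i$ satisfy $|\kappa_i|\le1$ and $|\partial_x\partial_y\kappa_i|\le1$. Within this class, none of the exponents $r(N)$ supplied by Theorem 2(a) can be lowered.

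**Corollary 3.** *For every $d$ there is a kernel satisfying that condition with the following property. For the uniform target, each fixed $r$, and all large $K$ with $r(N)=r$ and $\min(N,M)\ge\sqrt K$,*

$$c\,N^{-1}K^{-r}\le e(N,M)\le C\,N^{-1}K^{-r}\log K.$$

## 5 Related Work

Matsubara et al. (2025) introduced BIS and proved (1). Their analysis treats the unselected points as a source of error and gives no lower bound.

Several works improve random samples by discarding or moving points (Dwivedi et al., 2019; Bilyk and Steinerberger, 2025; Smirnov and Vershynin, 2026; Ezeunala et al., 2026). Their discrepancy guarantees reach order $1/N$ up to logarithms, as do the MMD guarantees of kernel thinning (Dwivedi and Mackey, 2024). Clément et al. (2022) and Kirk (2026) treat low-discrepancy subset selection as an optimization problem. We know of no earlier result that obtains order greater than one by omitting polylogarithmically many Halton points.

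Equal-weight rules of high order can be built from higher-order digital nets (Dick, 2008). Their coordinates carry several times $\log N$ digits, which a short Halton segment cannot supply. An extensible equal-weight rule cannot have order greater than one at every sample size (Owen, 2016), and this is why our selection depends on $N$. The logarithmic bias behind Proposition 1 is classical; see Owen and Pan (2021).

In dimension one, Corollary 2 is a problem of Hilbert–Kamke type, related to the rational designs of Cui et al. (2019). Kuperberg et al. (2017) show that divisibility suffices for many design problems. Their theorem assumes a transitive symmetry, and its size bound is polynomial in the magnitude of integer basis functions. Here that symmetry is unavailable, and clearing denominators produces powers of $K$.

We borrow several devices. Solving an integer relaxation and then absorbing the solution is a strategy from design theory (Keevash, 2014). Maximal dissociated sets are standard in additive combinatorics (Tao and Vu, 2006). Separating carries in coprime bases appears in Kim (1999). Our initial subset combines a norming argument (Mhaskar et al., 2001) with linear-algebraic rounding (Beck and Fiala, 1981).

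## 6 Conclusion

For positive analytic targets and Gaussian kernels, a polylogarithmic Halton pool lets BIS improve on (1) by a power of $N$. For log-quadratic targets, the gain is limited by the denominators of the Halton points. The optimal exponent valid for all $N$ is then $3$ for $d=1$ and $2$ for $d=2$. It remains open whether Theorem 3 holds for every $\gamma$ when $d\ge2$. That would give the exponent $1+r(N)$ for these targets in every dimension.

## References

- Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3.
- Bilyk, D. and Steinerberger, S. (2025). Regularizing random points by deleting a few. arXiv:2501.13813.
- Clément, F., Doerr, C. and Paquete, L. (2022). Star discrepancy subset selection: problem formulation and efficient approaches for low dimensions. *J. Complexity* 70.
- Cui, Z., Xia, J. and Xiang, Z. (2019). Rational designs. *Adv. Math.* 352.
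- Dick, J. (2008). Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. *SIAM J. Numer. Anal.* 46.
- Dwivedi, R., Feldheim, O., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields* 174.
- Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *J. Mach. Learn. Res.* 25.
- Ezeunala, E., Jha, A. V. and Jiang, H. (2026). Quasi-Monte Carlo beyond Hardy–Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921.
- Keevash, P. (2014). The existence of designs. arXiv:1401.3665.
- Kim, D.-H. (1999). On the joint distribution of $q$-additive functions in residue classes. *J. Number Theory* 74.
- Kirk, N. (2026). A Bayesian approach to low-discrepancy subset selection. arXiv:2602.14607.
- Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.* 27.
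- Matsubara, T., Duncan, A., Cotter, S. and Zygalakis, K. (2025). Sampling as bandits: evaluation-efficient design for black-box densities. arXiv:2509.01437.
- Mhaskar, H., Narcowich, F. and Ward, J. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70.
- Niederreiter, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.
- Owen, A. (2016). A constraint on extensible quadrature rules. *Numer. Math.* 132.
- Owen, A. and Pan, Z. (2021). Where are the logs? arXiv:2110.06420.
- Smirnov, G. and Vershynin, R. (2026). Random sets are close to low-discrepancy sets. arXiv:2607.12263.
- Tao, T. and Vu, V. (2006). *Additive Combinatorics*. Cambridge University Press.

# Supplementary Material

Supplement A develops the tools. Supplement B proves the results of Sections 3 and 4.

**Notations.** In Supplement A and the proof of Theorem 3, constants depend only on $d,r,s,\gamma$, and $K$ is large in terms of these parameters. Put

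$$L=\lceil(\log K)^2\rceil,\qquad D=\dim\mathcal P_L=O((\log K)^{2d}).$$

A vector $\nu\in\mathbb R^{[K]}$ acts on functions by $\nu(P)=\sum_n\nu_nP(\theta_n)$. We write $1_Y$ for the indicator vector of a set $Y$. A set $E\subset[K]$ is *sparse* if $|E|\le\exp(\sqrt{\log K})$. No constant depends on the choice of a sparse set. For a prime $\ell$, the ring $\mathbb Z_{(\ell)}$ consists of the rationals with denominator prime to $\ell$.

We use two classical estimates for $P\in\mathcal P_L$:

$$\|\partial_iP\|_\infty\le2L^2\|P\|_\infty,\qquad |1_{[K]}(P)-K\,I(P)|\le CL^{2d}(\log K)^d\|P\|_\infty. \tag{S1}$$

The first is Markov's inequality. The second follows from the first, the Koksma–Hlawka inequality, and the bound $O((\log K)^d/K)$ on the star discrepancy of Halton points (Niederreiter, 1992).

## A Preliminary Lemmas

### A.1 Digits

For $R\ge1$, let $Q_i(R)$ be the least power of $b_i$ that is at least $R$. Put $\Pi(R)=\prod_iQ_i(R)=O(R^d)$. The *cells at scale $R$* are the boxes $\prod_i[k_i/Q_i(R),(k_i+1)/Q_i(R))$ in $\Theta$. We need three facts.

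- **(D1)** If $\Pi(R)\mid m$ and $0\le n<R$, then $\theta_{m+n}=\theta_m+\theta_n$.
- **(D2)** The indices of the Halton points in a cell at scale $R$ form exactly one residue class modulo $\Pi(R)$. The cell at the origin corresponds to the class $0$.
- **(D3)** Let $Q'\le Q$ be powers of $b$, and suppose that $\lfloor m/Q\rfloor=\lfloor n/Q\rfloor$. Then $Q(\varphi_b(m)-\varphi_b(n))$ is an integer. If $\lfloor m/Q'\rfloor\ne\lfloor n/Q'\rfloor$, this integer is not divisible by $Q/Q'$.

Fact (D1) holds because no carry occurs in any base, and (D2) is the Chinese remainder theorem. For (D3), write $Q=b^k$ and $Q'=b^{k'}$. The digits in positions $j\ge k$ cancel. The other digits contribute $\sum_{j<k}a_jb^{k-1-j}$, whose residue modulo $b^{k-k'}$ determines $a_{k'},\dots,a_{k-1}$.

### A.2 The Lattice of Low Moments

For a finite index set $Y$, let $\Lambda(Y)$ be the group of functionals on $\mathcal P_s$ generated by the evaluations at $\theta_n$, $n\in Y$. It is discrete because the points are rational. When it has full rank, its dual lattice $\Lambda(Y)^*$ consists of the polynomials in $\mathcal P_s$ that are integer-valued at these points.

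Put $B=32db_d$. An interval $J$ of indices is *framed* by $(Q_1,\dots,Q_d)$ if, for each $i$, the number $Q_i\le B|J|$ is a power of $b_i$ and $\lfloor n/Q_i\rfloor$ is constant on $J$.

**Lemma 2.** *There are positive integers $n_*,\Delta$ and a number $\rho>0$ with the following property. Let $J$ be framed by $(Q_i)$, with $|J|\ge n_*$, and let $|E\cap J|\le\rho|J|$. Let $P\in\mathcal P_s$ be integer-valued at $\theta_n$ for all $n\in J\setminus E$. Then, for every $n_0\in J$, the polynomial $\Delta P$ has integer coefficients in the variables $y_i=Q_i(x_i-\theta_{n_0,i})$.*

*Proof.* Choose $w$ so that the values at $\theta_0,\dots,\theta_{w-1}$ determine a polynomial in $\mathcal P_s$. By Cramer's rule, there is a positive integer $\Delta_0$ such that integer values at these points force the coefficients into $\Delta_0^{-1}\mathbb Z$.

Call $\{m,\dots,m+w-1\}$ a *window* if $\Pi(w)\mid m$. Distinct windows are disjoint. Take $2s+1$ consecutive subintervals of $J$ of length $\lfloor|J|/(2s+1)\rfloor$. For large $n_*$ and small $\rho$, each contains more than $\rho|J|$ windows, and hence one that avoids $E$. From alternate subintervals we obtain such windows with first elements $m_0,\dots,m_s$, at mutual distance at least $|J|/(4s+2)$.

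Write $P(x)=\tilde P(y)$, and let $y^{(k)}$ correspond to $\theta_{m_k}$. By (D3), $y^{(k)}\in\mathbb Z^d$. By (D1),

$$\Delta_0\tilde P\big(y^{(k)}+(Q_1z_1,\dots,Q_dz_d)\big)\in\mathbb Z[z],\qquad 0\le k\le s. \tag{S2}$$

In particular, $\tilde P$ has rational coefficients. If a prime $\ell$ is not one of the bases, every $Q_i$ is a unit in $\mathbb Z_{(\ell)}$, so $\Delta_0\tilde P\in\mathbb Z_{(\ell)}[y]$.

Now let $\ell=b_i$. Setting $z_i=0$ in (S2) shows that the restriction of $\Delta_0\tilde P$ to $y_i=y_i^{(k)}$ has coefficients in $\mathbb Z_{(\ell)}$. Let $Q'$ be the largest power of $b_i$ not exceeding $|J|/(4s+2)$. Then $Q_i/Q'\le Bb_d(4s+2)$. By (D3), no difference $y_i^{(k)}-y_i^{(k')}$ with $k\ne k'$ is divisible by $Q_i/Q'$. Lagrange interpolation in $y_i$ therefore gives

$$(Q_i/Q')^s\Delta_0\tilde P\in\mathbb Z_{(\ell)}[y].$$

We may take $\Delta$ to be $\Delta_0$ times a fixed power of $b_1\cdots b_d$. ∎

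From now on, $Q_i$ without an argument means $Q_i(K+1)$. Thus $K<Q_i\le b_iK$, and $[K]$ is framed by $(Q_i)$. Write $Q^\alpha=\prod_iQ_i^{\alpha_i}$. Let $\Gamma$ be the lattice of functionals $\lambda$ on $\mathcal P_s$ with $\lambda(x^\alpha)\in Q^{-\alpha}\mathbb Z$ for all $|\alpha|\le s$. Lemma 2 and lattice duality give, for sparse $E$,

$$\Delta\Gamma\subset\Lambda([K]\setminus E)\subset\Gamma. \tag{S3}$$

The *type* of an index $0\le n\le K$ is the integer vector $(Q_i\theta_{n,i})_i$ modulo $\Delta$. There are at most $\Delta^d$ types. Evaluations at two indices of the same type differ by an element of $\Delta\Gamma$.

The next lemma shows that lattice elements have short representations. Put $\|\lambda\|=\max_{|\alpha|\le s}|\lambda(x^\alpha)|$.

**Lemma 3.** *Let $E$ be sparse. Every $\lambda\in\Lambda([K]\setminus E)$ agrees on $\mathcal P_s$ with an integer vector $\nu$ supported on $[K]\setminus E$ and satisfying $\|\nu\|_1\le C(\|\lambda\|+\log K)$.*

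*Proof.* We construct nested framed intervals, starting from $J_0=[K]$ and $Q_i^{(0)}=Q_i$.

Given $J_j$, take $16d$ disjoint subintervals of length $\lfloor|J_j|/(16d)\rfloor$, and put $Q_i^{(j+1)}=Q_i(|J_j|)$. Each function $\lfloor n/Q_i^{(j+1)}\rfloor$ jumps at most once on $J_j$. So at least $15d$ of the subintervals are framed by $(Q_i^{(j+1)})$. Let $J_{j+1}$ be one of these with the fewest elements of $E$. Stop at the last interval $J_k$ of length at least $n_*$. Then $k=O(\log K)$ and $|J_k|=O(1)$.

At each step, the number of elements of $E$ falls by a factor of at least $8$, and their density grows by a factor of at most $4$. Hence every $J_j$ satisfies

$$\frac{|E\cap J_j|}{|J_j|}\le\frac{|E|^{5/3}}{K}\le\rho,$$

and Lemma 2 applies to it.

Fix $n_0\in J_k$ and put $\Lambda_j=\Lambda(J_j\setminus E)$. Let $\mathcal Z_j$ consist of the polynomials in $\mathcal P_s$ with integer coefficients in the variables $Q_i^{(j)}(x_i-\theta_{n_0,i})$. By (D3) and Lemma 2,

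$$\mathcal Z_j\subset\Lambda_j^*\subset\Lambda_{j+1}^*\subset\Delta^{-1}\mathcal Z_{j+1}.$$

Each ratio $Q_i^{(j)}/Q_i^{(j+1)}$ is an integer not exceeding $B$. It follows that $[\Lambda_j:\Lambda_{j+1}]\le C$.

In a finite abelian group of order at most $C$, every element is a sum of fewer than $C$ members of any generating set. So subtracting fewer than $C$ evaluations indexed by $J_j\setminus E$ moves any element of $\Lambda_j$ into $\Lambda_{j+1}$. After $O(\log K)$ subtractions, $\lambda$ becomes some $\lambda'\in\Lambda_k$ with $\|\lambda'\|\le\|\lambda\|+O(\log K)$.

The vectors $\theta_n-\theta_{n_0}$, $n\in J_k\setminus E$, lie in $[-1,1]^d$ and have bounded denominators. They therefore form one of finitely many configurations. For each configuration, fix a basis of its lattice and express that basis by evaluations. This represents every lattice element with total coefficient size at most a constant times its norm. Translation by $\theta_{n_0}$ changes norms by a bounded factor. Hence $\lambda'$ has a representation of size $O(\|\lambda'\|)$. ∎

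**Lemma 4.** *Fix $n\ge0$. If $K$ is also large in terms of $n$, and $E$ is sparse, then evaluation at $\theta_n$ belongs to $\Lambda([K]\setminus E)$.*

*Proof.* Let $k=\Delta^d$. For $j=1,\dots,k$, choose a positive multiple $h_j$ of $\Pi(1+n+h_1+\dots+h_{j-1})$ such that

$$n+h_i+\dots+h_j\notin E\qquad\text{for all }i\le j.$$

One of the first $k|E|+1$ multiples is suitable. With such choices, $n+h_1+\dots+h_k=K^{o(1)}\le K$.

Two of the $k+1$ partial sums of the types of $h_1,\dots,h_k$ coincide. So the types of some block $h_i,\dots,h_j$ sum to zero. By (D1), the index $n+h_i+\dots+h_j$, which lies in $[K]\setminus E$, has the same type as $n$. Now apply (S3). ∎

### A.3 High Moments

**Lemma 5.** *Let $\gamma>0$ satisfy $\gamma(d-1)<1$, and let $s$ be sufficiently large. There is a constant $A_1$ with the following property. Let $E$ be sparse, and let $\lambda$ be a linear functional on $\mathcal P_L$ with $|\lambda(P)|\le\beta_0|P|_{s+1}$, where $\beta_0\ge1$. Then some integer vector $\nu$ supported on $[K]\setminus E$ satisfies*

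$$\|\nu\|_1\le\beta_0(\log K)^{A_1},\qquad |\lambda(P)-\nu(P)|\le K^{-\gamma}|P|_{s+1}\quad(P\in\mathcal P_L).$$

*Proof.* Choose $\tau>d$ with $\gamma<1/(\tau-1)$. Put $k=s+1$, where $s$ is so large that

$$\gamma':=\tau^{-1}+\dots+\tau^{-k}>\gamma.$$

Let $\varepsilon_*=(\log K)^{-5d(1+\tau+\dots+\tau^{k-1})}$.

**Approximating one derivative.** Let $z\in\Theta$, $|\alpha|=k$ and $K^{-\gamma'}\le\varepsilon\le\varepsilon_*$. We claim that some integer vector $G$ supported on $[K]\setminus E$ satisfies

$$\|G\|_1\le2^k,\qquad |G(P)-\varepsilon\,\partial^\alpha P(z)|\le\tfrac14\varepsilon|P|_k\quad(P\in\mathcal P_L). \tag{S4}$$

Write $\partial^\alpha=\partial_{i_1}\cdots\partial_{i_k}$, and factor $\varepsilon=\varepsilon_1\cdots\varepsilon_k$ with $\varepsilon_{j+1}=\varepsilon_j^\tau$. The range of $\varepsilon$ gives

$$\varepsilon_1\le(\log K)^{-5d},\qquad \varepsilon_k\ge K^{-1/\tau}.$$

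Let $W$ be a large constant. Put $R_0=WL^2$ and $R_j=W/\varepsilon_j$ for $1\le j\le k$. By (D2), choose $h_0<\Pi(R_0)$ with $\|\theta_{h_0}-z\|_\infty\le1/R_0$. For $j\ge1$, choose $h_j<\Pi(R_j)$ so that $\theta_{h_j}$ lies in the cell at scale $R_j$ containing $\varepsilon_j\mathbf e_{i_j}$, where $\mathbf e_i$ is the $i$th unit vector.

Since $\Pi(R_k)=O(K^{d/\tau})$, there are more than $2^k|E|$ positive multiples $m\le K/2$ of $\Pi(R_k)$. For one of them, all the indices

$$n_\omega=m+h_0+\sum_{j=1}^k\omega_jh_j,\qquad \omega\in\{0,1\}^k,$$

lie in $[K]\setminus E$. Define $G(P)=\sum_\omega(-1)^{k-|\omega|}P(\theta_{n_\omega})$.

We show that these points are the vertices of a parallelepiped. For $1\le j\le k$, put $S_j=k\Pi(R_{j-1})$. Then $h_0+\dots+h_{j-1}<S_j$. Also $S_j\varepsilon_j=o(1)$, because $\tau>d$ and $\Pi(R_0)=O((\log K)^{4d})$.

For $1\le j<k$, the point $\theta_{h_j}$ lies in $[0,2\varepsilon_j]^d$, which is inside the cell at the origin at scale $S_j$. Thus $\Pi(S_j)\mid h_j$ by (D2). Similarly, $\theta_m$ and $\theta_{m+h_k}$ lie in $[0,2\varepsilon_k]^d$, so $\Pi(S_k)$ divides both $m$ and $m+h_k$. Repeated use of (D1) gives

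$$\theta_{n_\omega}=\theta_m+\theta_{h_0}+\sum_{j=1}^k\omega_jv_j,$$

where $v_j=\theta_{h_j}$ for $j<k$ and $v_k=\theta_{m+h_k}-\theta_m$. Every edge satisfies $\|v_j-\varepsilon_j\mathbf e_{i_j}\|_\infty\le2\varepsilon_j/W$. Therefore

$$G(P)=\int_{[0,1]^k}\partial_{v_1}\cdots\partial_{v_k}P\Big(\theta_m+\theta_{h_0}+\sum_jt_jv_j\Big)\,dt.$$

The parallelepiped lies in $\Theta$ by convexity, and within sup-distance $2/R_0$ of $z$. Replacing each $v_j$ by $\varepsilon_j\mathbf e_{i_j}$ in the derivatives costs at most $((1+2d/W)^k-1)\varepsilon|P|_k$. By Markov's inequality, moving the evaluation point to $z$ then costs at most $(4d/W)\varepsilon|P|_k$. A large $W$ gives (S4).

**Halving the residual.** Suppose that $|\lambda(P)|\le\beta|P|_k$ with $\beta>K^{-\gamma}$. The dual unit ball of the seminorm $|\cdot|_k$ is the convex hull of the functionals $P\mapsto\pm\partial^\alpha P(z)$ with $|\alpha|=k$ and $z\in\Theta$. It has dimension less than $D$. By Carathéodory's theorem,

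$$\lambda(P)=\sum_{j=1}^Dc_j\,\partial^{\alpha_j}P(z_j),\qquad \sum_j|c_j|\le\beta.$$

Take $\varepsilon=\min(\varepsilon_*,\beta/(4D))$, which is at least $K^{-\gamma'}$. Round each $c_j/\varepsilon$ toward zero, and use these integers as coefficients of the corresponding vectors in (S4). The resulting integer vector has $\ell^1$ norm at most $2^k(4D+\beta/\varepsilon_*)$. It differs from $\lambda$ by at most

$$(D\varepsilon+\beta/4)|P|_k\le\tfrac12\beta|P|_k.$$

Repeat with $\beta=\beta_0,\beta_0/2,\dots$ until $\beta\le K^{-\gamma}$. The total norm is $O(D\log(\beta_0K)+\beta_0/\varepsilon_*)$, as required. ∎

### A.4 From Integer Vectors to Subsets

**Lemma 6.** *There is a constant $A_2$ with the following property. For every $\Omega\subset[K]$ and every integer $t\ge1$, there are sets $F_0\subset F\subset\Omega$ with $|F|\le t(\log K)^{A_2}$. For each integer vector $\nu$ supported on $\Omega\setminus F$ with $\|\nu\|_1\le t$, some $F_\nu\subset F$ satisfies*

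$$1_{F_\nu}=1_{F_0}+\nu\quad\text{on }\mathcal P_L.$$

*Proof.* Call an index set *dissociated* if its subsets define distinct functionals on $\mathcal P_L$. The sum of a monomial over a subset of $[K]$ has at most $(b_dK)^{L+1}$ possible values. A dissociated set therefore has at most

$$v:=\lceil D(L+1)\log_2(b_dK)\rceil$$

elements. If $Y$ is a maximal dissociated subset of a set $\Omega'$, then evaluation at any index of $\Omega'\setminus Y$ equals $1_{Y^+}-1_{Y^-}$ on $\mathcal P_L$, for some $Y^\pm\subset Y$.

Extract maximal dissociated sets $Y_1,\dots,Y_{tv}$ and then $Y_1',\dots,Y_t'$, each from what remains of $\Omega$. Let $F$ be their union, so $|F|\le tv(v+1)$. Put $F'=\bigcup_jY_j'$.

Since $|F'|\le tv$, we can assign a different set $Y_j$ to each $n\in F'$. Within that set, represent evaluation at $\theta_n$ as $1_{V_n^+}-1_{V_n^-}$. Define

$$F_0=F'\cup\bigcup_{n\in F'}V_n^-.$$

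Starting from $F_0$, we can subtract evaluation at $\theta_n$ by deleting $n$. We can add it by replacing $V_n^-$ with $V_n^+$. Operations for different $n$ involve disjoint sets. They therefore realize every vector in $\{-1,0,1\}^{F'}$.

Finally, write $\nu$ as a sum of at most $t$ signed unit vectors, and represent the $j$th of them within $Y_j'$. The sum of these representations belongs to $\{-1,0,1\}^{F'}$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Let $g_k=\int_0^1\binom xk\,dx$ be the Gregory coefficients. Their generating function is

$$\sum_{k\ge0}g_kz^k=\frac z{\log(1+z)}=\Big(1+\sum_{j\ge1}\frac{(-z)^j}{j+1}\Big)^{-1}.$$

Let $v_\ell$ denote the $\ell$-adic valuation. For $j\ge1$ we have $v_\ell(j+1)\le j/(\ell-1)$, with equality only for $j=\ell-1$. Expanding the reciprocal as a geometric series gives

$$v_\ell(g_k)\ge-\Big\lfloor\frac k{\ell-1}\Big\rfloor,\qquad\text{with equality if }(\ell-1)\mid k. \tag{S5}$$

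In the equality case, the term in which every factor has $j=\ell-1$ is the unique term of least valuation.

**Necessity.** Suppose that $b_i\ne\ell$. Then $\theta_{n,i}\in\mathbb Z_{(\ell)}$, and so $\binom{\theta_{n,i}}k\in\mathbb Z_{(\ell)}$. Equation (2) gives $T_rg_k\in\mathbb Z_{(\ell)}$ for $k\le r$. By (S5), $\ell^{\lfloor r/(\ell-1)\rfloor}$ divides $T_r$. This applies to every odd prime when $d=1$, and to every prime when $d\ge2$.

Since $b^{-1}\equiv b\pmod{b^2-1}$, we have $\varphi_b(n)\equiv bn\pmod{b^2-1}$ in $\mathbb Z[1/b]$. Hence

$$\frac{\varphi_3(n)+\varphi_5(n)}8\in\mathbb Z_{(2)},\qquad \frac{\varphi_2(n)+\varphi_7(n)}3\in\mathbb Z_{(3)}.$$

The corresponding linear polynomials have integrals $1/8$ and $1/3$. Thus $8\mid T_1$ for $d\ge3$, and $24\mid T_1$ for $d\ge4$.

**Sufficiency for $d\le2$.** Let $T$ be the claimed value. Take $s=r$ and $K$ large. By lattice duality, it suffices to show that $T\,I(P)\in\mathbb Z$ whenever $P\in\mathcal P_r$ is integer-valued at $\theta_0,\dots,\theta_K$. By Lemma 2, the coefficient of $x^\alpha$ in $P$ belongs to $\Delta^{-1}Q^\alpha\mathbb Z$. We show that $T\,I(P)\in\mathbb Z_{(\ell)}$ for each prime $\ell$.

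A polynomial $P'\in\mathcal P_r$ that maps $\mathbb Z^d$ into $\mathbb Z_{(\ell)}$ is, by Newton's formula, a $\mathbb Z_{(\ell)}$-combination of the products $\prod_i\binom{x_i}{\alpha_i}$ with $|\alpha|\le r$. So (S5) gives

$$\ell^{\lfloor r/(\ell-1)\rfloor}I(P')\in\mathbb Z_{(\ell)}. \tag{S6}$$

*Case 1: $\ell=b_i$.* Write $P=P_0+P_1$ with $P_0=P|_{x_i=0}$. The coefficients of $P_1$ lie in $\Delta^{-1}Q_i\mathbb Z$. For large $K$, it follows that $I(P_1)\in\mathbb Z_{(\ell)}$, and that $P_1(\theta_n)\in\mathbb Z_{(\ell)}$ for all $n$ below any fixed bound.

If $d=1$, then $P_0=P(\theta_0)$ is an integer, and we are done. If $d=2$, let $b$ be the other base and fix $b^a>r$. Then $P_0(j/b^a)\in\mathbb Z_{(\ell)}$ for $0\le j\le r$. By Newton's formula, $P_0$ maps $b^{-a}\mathbb Z$ into $\mathbb Z_{(\ell)}$. Apply (S6) to $P_0$.

*Case 2: $\ell$ is not a base.* Put $c=v_\ell(\Delta)$. For $x\in\mathbb Z_{(\ell)}^d$, the class of $P(x)$ modulo $\mathbb Z_{(\ell)}$ depends only on $x$ modulo $\ell^c$. Thus (S6) applies to $P$ if $\theta_0,\dots,\theta_K$ meet every class in $(\mathbb Z/\ell^c\mathbb Z)^d$. Only finitely many primes have $c>0$. It is therefore enough to show that the infinite sequence meets every class. This is clear for $d=1$, since the sequence contains all the points $j/2^a$ in $[0,1)$.

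Let $d=2$, so that $\ell\ge5$. The set of classes attained by indices divisible by $6^a$ decreases with $a$. It equals a fixed set $S$ for all $a\ge a_0$. By (D1), $S$ is closed under addition, so it is a subgroup.

Let $h=6^{a_0}$. Fix $b=b_i$, and let $b'$ be the other base. Suppose that the leading base-$b$ digit of $h$ is $u$, in position $j\ge a_0$. For large $a$, choose $n$ with

$$n\equiv(b-u)b^j\pmod{b^a},\qquad n\equiv0\pmod{(b')^a}.$$

Then $6^{a_0}\mid n$. Adding $h$ to $n$ produces exactly one carry in base $b$ and none in base $b'$. Hence $S$ contains the class of

$$\theta_{n+h}-\theta_n-\theta_h=-(b^2-1)b^{-j-2}\,\mathbf e_i.$$

Since $b^2-1\in\{3,8\}$, the coefficient is a unit modulo $\ell^c$. This holds for $i=1,2$, so $S$ is the whole group. ∎

### B.2 Proof of Theorem 2

Let $X\subset[K]$ have $N$ elements. Since $T_r\nmid N$, there is an $\alpha$ with $|\alpha|\le r$ such that $P=x^\alpha-I(x^\alpha)$ satisfies $1_X(P)\ne0$. This number is rational, with denominator dividing $Q^\alpha\prod_i(\alpha_i+1)$. Therefore

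$$|1_X(P)|\ge(2b_dK)^{-r}.$$

Put $f=P/q$. Then $p(f)=0$, and

$$|\delta_X(f)-p(f)|\ge\frac{|1_X(P)|}{N\max_\Theta q}. \tag{S7}$$

Only finitely many functions $f$ can occur. Dividing by their largest norm in $\mathcal H_\kappa$ proves (a).

For (b), let $\psi(x)=\exp(-\sum_ix_i^2/(2\sigma_i^2))$. The expansion

$$\kappa(x,y)=\psi(x)\psi(y)\sum_\beta\frac{x^\beta y^\beta}{\sigma^{2\beta}\beta!} \tag{S8}$$

shows that $\psi\sum_\beta c_\beta x^\beta$ has squared norm at most $\sum_\beta c_\beta^2\sigma^{2\beta}\beta!$.

Since $q$ is log-quadratic, $f/\psi$ is entire and bounded by $Ce^{C|z|^2}$. Cauchy's estimate on the polydisc of radius $\sqrt{|\beta|}$ bounds its Taylor coefficients by $C^{|\beta|+1}|\beta|^{-|\beta|/2}$. Truncate its Taylor series at degree $k$ and multiply by $\psi$. The resulting function $f_k$ satisfies

$$\|f_k\|_{\mathcal H_\kappa}\le C^{k+1},\qquad \|f-f_k\|_\infty\le C^{k+1}k^{-k/2}.$$

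Take $k=\lceil(2r+4)\log K/\log\log K\rceil$. The norm is then at most $K^{o(1)}$, and the approximation error is at most $K^{-r-2+o(1)}$. Since $N\le K$, this error is negligible compared with the right side of (S7). Testing with $f_k$ proves (b). ∎

### B.3 Proof of Proposition 1

Summing each binary digit separately gives

$$\sum_{n=0}^{N-1}\Big(\varphi_2(n)-\frac12\Big)=-\frac12\sum_{j\ge1}\operatorname{dist}(N/2^j,\mathbb Z).$$

Each pair of unequal adjacent binary digits of $N$ contributes a distance of at least $1/4$. Outside a set of density zero, $N$ has at least $(\log_2N)/3$ such pairs.

An $N$-element set $X\subset[K]$ differs from $\{0,\dots,N-1\}$ in at most $2M$ indices. Hence $P=x_1-1/2$ satisfies

$$|1_X(P)|\ge\frac{\log_2N}{24}-M\ge\frac{\log_2N}{48}.$$

Continue from (S7) as in B.2, with $r=1$. ∎

### B.4 Proof of Theorem 3

Take $s\ge r$ large enough for Lemma 5.

**Reserving points.** Put

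$$t=\lceil(\log K)^{A_1+2d+1}\rceil,\qquad t'=t(\log K)^{A_2}.$$

Let $\Omega$ consist of the indices whose type occurs more than $t'$ times in $[K]$. Lemma 6 gives $F_0\subset F\subset\Omega$ with $|F|\le t'$. Put

$$V=\Omega\setminus F,\qquad E=[K]\setminus V.$$

Then $|E|\le(\Delta^d+1)t'$, so $E$ is sparse. Every index in $F$ shares its type with an index in $V$. By (S3),

$$\Lambda(\Omega)=\Lambda(V). \tag{S9}$$

**An initial subset.** Consider the functional $\lambda_0=NI-1_{F_0}-(N/K)1_V$ on $\mathcal P_L$. By (S1),

$$|\lambda_0(P)|\le\big(CL^{2d}(\log K)^d+2|E|\big)\|P\|_\infty.$$

By Markov's inequality, $|P|\ge\|P\|_\infty/2$ on some cell at scale $4dL^2$. Counting the points of that cell with (D2) gives

$$\sum_{n\in V}|P(\theta_n)|\ge cKL^{-2d}\|P\|_\infty.$$

The Hahn–Banach theorem now yields real numbers $c_n$ with

$$\lambda_0(P)=\sum_{n\in V}c_nP(\theta_n),\qquad \max_n|c_n|\le\frac{(\log K)^A}{2K},$$

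for a sufficiently large constant $A$. This fixes $A$.

Both $N$ and $K-N=M-1$ are at least $(\log K)^A/2$. So the numbers $N/K+c_n$ lie in $[0,1]$, and the polytope

$$\{w\in[0,1]^V:\ w=NI-1_{F_0}\text{ on }\mathcal P_L\}$$

is nonempty. A vertex of this polytope has at most $D$ fractional coordinates. Round them down, and let $Y\subset V$ be the resulting set. Then $X_0=Y\cup F_0$ satisfies

$$|N\,I(P)-1_{X_0}(P)|\le D\|P\|_\infty\qquad(P\in\mathcal P_L). \tag{S10}$$

**Correcting the low moments.** Fix a representation (2) of $T_{r-1}I$ on $\mathcal P_{r-1}$. By Lemma 4, its left side, viewed as a functional on $\mathcal P_s$, belongs to $\Lambda(V)$. Multiply it by the integer $N/T_{r-1}$.

By (S3), we can change the value at each monomial $x^\alpha$ by any multiple of $\Delta Q^{-\alpha}$ while staying in $\Lambda(V)$. We thus obtain $\mu\in\Lambda(V)$ with

$$\mu=NI\ \text{ on }\mathcal P_{r-1},\qquad |\mu(x^\alpha)-N\,I(x^\alpha)|\le\Delta K^{-r}\quad(r\le|\alpha|\le s). \tag{S11}$$

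By (S9), $\mu-1_{X_0}\in\Lambda(V)$. By (S10) and (S11), its norm is at most $D+\Delta$. Lemma 3 gives an integer vector $\nu_1$ supported on $V$ with

$$1_{X_0}+\nu_1=\mu\ \text{ on }\mathcal P_s,\qquad \|\nu_1\|_1\le CD.$$

**Correcting the high moments.** For $P\in\mathcal P_L$, let $P_s$ be its Taylor polynomial of degree $s$ at the origin. Define

$$\lambda(P)=(NI-1_{X_0}-\nu_1)(P-P_s).$$

Taylor's theorem gives $\|P-P_s\|_\infty\le C|P|_{s+1}$. Hence $|\lambda(P)|\le CD|P|_{s+1}$. Lemma 5 provides an integer vector $\nu_2$ supported on $V$ with

$$\|\nu_2\|_1\le CD(\log K)^{A_1},\qquad |\lambda(P)-\nu_2(P)|\le K^{-\gamma}|P|_{s+1}. \tag{S12}$$

**Forming the final subset.** Put $\nu=\nu_1+\nu_2$. The constants in Lemmas 3 and 5 do not depend on $E$, so $\|\nu\|_1\le t$ for large $K$. Take $F_\nu$ from Lemma 6, and set $X=Y\cup F_\nu$. For every $P\in\mathcal P_L$,

$$N\,I(P)-1_X(P)=(NI-\mu)(P_s)+\lambda(P)-\nu_2(P).$$

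Now (S11) and (S12) give (3). Taking $P=1$ shows that $|X|=N$. ∎

### B.5 Proof of Corollary 1

Let $X$ be the set from Theorem 3, which depends on neither $q$ nor $\kappa$. Lemma 1 turns it into a criterion.

By (S8), the functions in the unit ball of $\mathcal H_\kappa$ extend to entire functions that are uniformly bounded on compact subsets of $\mathbb C^d$. For such an $f$, put $g=q\,(f-p(f))$. Then $I(g)=0$, and $g$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $\Theta$.

The tensor Chebyshev coefficients of $g$ therefore decay geometrically. Truncating the expansion and using Markov's inequality gives $P\in\mathcal P_L$ with $\|g-P\|_{C^{s+1}(\Theta)}\le Ce^{-cL}$. By (3),

$$|1_X(g)|\le C(K^{-r}+K^{-\gamma})+CNe^{-cL}\le C'K^{-\min(r,\gamma)}.$$

Since $\delta_X(f)-p(f)=1_X(g)/1_X(q)$ and $1_X(q)\ge N\min_\Theta q$, the first assertion follows.

For assertion 1, take $\gamma=r$. For assertion 2, take $r=1$ and let $\gamma$ approach $1$. In both cases $N\le K\le2N$, and Theorems 1 and 2(b) supply the lower bounds. ∎

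### B.6 Proof of Corollary 2

Necessity follows from Definition 1. For sufficiency, apply Theorem 3 with $r+1$ in place of $r$. The right side of (3) then vanishes on $\mathcal P_r$. ∎

### B.7 Proof of Corollary 3

Write $\eta_\alpha=N^{-1}1_X(x^\alpha)-I(x^\alpha)$, so that $|\eta_\alpha|\le1$. Apply Theorem 3 with $s\ge dj$ and each $r\le j$. It gives thresholds $1=K_0<K_1<\cdots$, tending to infinity, with the following property. If $K\ge K_j$, $\min(N,M)\ge\sqrt K$ and $r(N)\le j$, then some $N$-element set $X\subset[K]$ satisfies

$$|\eta_\alpha|\le N^{-1}K^{-r(N)}\log K\qquad\text{for all }\alpha\in\{0,\dots,j\}^d.$$

Put $a_j=4^{-j-1}K_j^{-2j}$, and define

$$\kappa(x,y)=\prod_{i=1}^d\sum_{j\ge0}a_j(x_iy_i)^j.$$

Both $\sum_ja_j$ and $\sum_jj^2a_j$ are less than one. The kernel is integrally strictly positive definite, because every $a_j$ is positive and moments determine finite signed measures on $\Theta$. So the kernel condition holds. Since $\mathcal H_\kappa$ contains all polynomials, Theorem 2(a) gives the lower bound.

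For the uniform target, the squared MMD is $\sum_\alpha\eta_\alpha^2\prod_ia_{\alpha_i}$. Let $K_j\le K<K_{j+1}$ with $j\ge r$. The multi-indices having an entry greater than $j$ contribute at most $dK^{-2j-2}$. Therefore

$$e(N,M)^2\le\big(N^{-1}K^{-r}\log K\big)^2+dK^{-2r-2}.$$

Since $N\le K$, this proves the upper bound. ∎
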